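# Sampling for Change Detection: Optimal Sample Sizes under Scarce Resources and the Price of Sampling Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler that mirrors many Web sites can usually refresh only a fraction $r$ of its pages. The greedy policy of Cho and Ntoulas samples a few pages per site and spends the remaining budget where the samples changed most. They gave an approximate formula for the best sample size and left open how many sites to sample when the budget is small. We study both questions for many sites of $N$ pages each, whose change rates are independent draws from a known distribution.

For a continuous positive density on $[0,1]$ and $N(1-r)\to\infty$, we find the best policy with one round of sampling, with exact leading constants. For $r\gg N^{-1/3}$ this corrects their formula. For $r\ll N^{-1/3}$ the best sample size has order $N^{1/3}$, and we give a closed formula for the number of sites to sample. At certain budgets in between, two different sample sizes are necessary.

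We then drop all assumptions on the distribution. As $Q=\min(N,1/r)\to\infty$, the worst-case ratio between the changes found by the best adaptive policy and by the best-tuned greedy policy is $(1+o(1))\ln Q\,\ln\ln Q$.

## 1 Introduction

Search engines, Web archives and data warehouses hold copies of data that other people keep changing. The owner of a copy learns of a change only by downloading the item again, and in one refresh cycle it can do so for only part of the collection. Every download of an unchanged item is wasted.

Cho and Ntoulas [8] proposed to reduce this waste by sampling. Their *greedy* policy downloads $s$ pages from each site and then downloads whole sites, starting with those that had the most changed samples. Their main theorem [8, Theorem 2] estimates the best sample size as

$$s\approx\sqrt{\frac{Nr f(\rho_t)}{6(\bar\rho_r-\bar\rho)}}. \tag{1}$$

Here $f$ is the density of the sites' change rates and $\bar\rho$ is its mean. The top fraction $r$ of the sites lies above the threshold $\rho_t$ and has mean rate $\bar\rho_r$.

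Formula (1) leaves three questions open.

1. Its derivation holds the download threshold fixed as $s$ varies and replaces a selection probability by a piecewise linear curve. What is the true optimum?
2. For small budgets the authors suggest sampling only a subset of the sites, but have no formula for its size [8, Section 3.5]. How many sites should be sampled, and how deeply?
3. The formula needs a density and compares greedy only with itself. What does the best sample size guarantee for an arbitrary distribution, against arbitrary policies?

We answer them as follows.

- Section 2 gives the model and reduces it, when there are many sites, to a problem about one site.
- Sections 3.1 and 3.2 treat continuous positive densities as $N\to\infty$. They give the optimum over all policies with one round of sampling, for every budget with $N(1-r)\to\infty$. The order $\sqrt{Nr}$ suggested by (1) holds only down to $r$ of order $N^{-1/3}$. Below that level the sample size stays of order $N^{1/3}$, and the number of sampled sites shrinks instead.
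- Section 3.3 gives conditions under which these optima are attained with finitely many sites.
- Section 3.4 treats all distributions in the many-site limit. The best-tuned greedy policy is within a factor $(1+o(1))\ln Q\ln\ln Q$ of every adaptive policy. No policy with one round of sampling has a better guarantee, even in the leading constant.

For fixed $r$, our first result matches the classical square-root law of acceptance sampling. The new results are the treatment of vanishing budgets and the sharp distribution-free guarantee. Section 4 discusses earlier work, and the appendix contains all proofs.

## 2 Framework

There are $M$ sites with $N$ pages each. Their change rates $\rho_1,\dots,\rho_M$ are independent with a known distribution $F$ on $[0,1]$. Given the rates, each page of site $i$ has changed with probability $\rho_i$, independently of all other pages. This is the binomial model used in the appendix of [8].

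We may download $R=rMN$ pages, where $0<r<1$. A sample costs one download and counts as a detected change if the page has changed. The *ChangeRatio* of a policy is its expected number of detected changes divided by $R$.

**Example 1** We mirror 10,000 sites of 1,000 pages each, with uniformly distributed change rates, and can download 100,000 pages. Thus $r=0.01$. Downloading pages at random gives ChangeRatio $0.5$. □

### 2.1 Download policies

1. An *adaptive* policy may choose each download using all earlier results.
2. A *two-stage* policy fixes sample sizes $s_1,\dots,s_M$, which may differ and may be zero. After seeing the samples, it fixes all remaining downloads.
3. A *greedy* policy is a two-stage policy that downloads sites in decreasing order of posterior mean rate. Among sites with equal sample sizes, the posterior mean increases with the number of changed samples, so this is the rule of [8].

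### 2.2 Evaluation with many sites

Like [8], we describe the sites by their distribution. Let $\beta=Nr$ be the budget per site. For one site, let $S_s$ be the number of changes among its first $s$ pages, and let $\mu_s=E[\rho\mid S_s]$.

A *plan* is a possibly randomized stopping time $\tau\in\{0,\dots,N\}$ for the pages of one site. Its cost is $E\tau$ and its yield is $E[\tau\rho]$. An *$s$-plan* reads $s$ pages and then either stops or reads the whole site. The maximum of $E[\tau(\rho-q)]$ over $s$-plans is

$$H_s(q)=s(\bar\rho-q)+(N-s)\,E(\mu_s-q)^+ .$$

Let $V_{\rm all}$ be the largest yield of a plan with cost at most $\beta$. For a set $\mathcal S$ of sample sizes with $\min\mathcal S\le\beta$, let $V_{\mathcal S}$ be the same maximum over mixtures of $s$-plans with $s\in\mathcal S$. Put

$$V_{\rm two}=V_{\{0,\dots,N\}},\qquad V_{\rm gr}=\max_s V_{\{0,s\}}.$$

So $V_{\rm gr}$ describes greedy with the best common sample size and the best subset of sites.

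**Lemma 1 (Many-site limit)**

*(i) $V_{\mathcal S}=\min_{0\le q\le1}\{q\beta+\max_{s\in\mathcal S}H_s(q)\}$.*

*(ii) For every $M$, every policy has ChangeRatio at most $V_{\rm all}/\beta$. A two-stage policy has ChangeRatio at most $q+\frac1{R}\sum_iH_{s_i}(q)$ for every $q\ge0$. In particular, this is at most $V_{\mathcal S}/\beta$ at the best $q$ if all $s_i\in\mathcal S$.*

*(iii) As $M\to\infty$ with $N,r,F$ fixed, $V_{\rm all}/\beta$ is attained by an adaptive policy and $V_{\mathcal S}/\beta$ by a greedy policy.* □

Except in Section 3.3, ChangeRatios refer to this limit, and a number $m$ of sites stands for the fraction $m/M$.

| Notation | Meaning |
|---|---|
| $r$, $\beta=Nr$ | Budget as a fraction of all pages, and per site |
| $\bar\rho$ | Mean change rate |
| $\rho_t$, $\bar\rho_r$ | Threshold with $P(\rho>\rho_t)=r$, and mean rate above it |
| $a(q)$ | $E(q-\rho)^+$ |
| $Q$ | $\min(N,1/r)$ |

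Table 1: Main notation.

## 3 Sampling-based policies

In Sections 3.1–3.3, $F$ has a fixed density $f$ that is continuous and positive on $[0,1]$. We let $N\to\infty$, and $r$ may vary with $N$. Every sequence with $N(1-r)\to\infty$ has a subsequence covered by Theorem 1 or Theorem 2.

### 3.1 Optimal sample size

A policy that knew every rate would achieve ChangeRatio $\bar\rho_r$. We measure the shortfall from this value.

**Theorem 1 (Optimal sample size)** *Suppose $Nr^3(1-r)\to\infty$, and put*

$$s^*=\sqrt{\frac{N f(\rho_t)\,\rho_t(1-\rho_t)}{2\,a(\rho_t)}},\qquad D=\frac{f(\rho_t)\,\rho_t(1-\rho_t)}{r\,s^*}.$$

*(a) If $s/s^*$ is bounded away from $0$ and $\infty$, greedy with $s$ samples from every site has ChangeRatio*

$$\bar\rho_r-(1+o(1))\,\frac D2\Big(\frac s{s^*}+\frac{s^*}s\Big).$$

*(b) The best two-stage ChangeRatio is $\bar\rho_r-(1+o(1))D$. Any policy attaining it takes $(1+o(1))s^*$ samples from all but a vanishing fraction of the sites.* □

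**Proof** See Appendix A.3. ■

The two terms in (a) are the two costs of sampling. One more sample from each site wastes $a(\rho_t)$ changes per site. Ranking errors waste about $Nf(\rho_t)\rho_t(1-\rho_t)/(2s)$ changes per site.

For uniform rates, $s^*=\sqrt{Nr/(1-r)}$. Formula (1) gives $s^*/\sqrt3$, which increases the shortfall by the factor $2/\sqrt3$.

### 3.2 Subset sampling with scarce resources

When $Nr^3$ is bounded, the sites worth downloading show only a bounded number of unchanged samples, and Theorem 1 no longer applies. Define

$$s_0=\Big(\frac{Nf(1)}{1-\bar\rho}\Big)^{1/3},\qquad \theta=\frac{r s_0}{f(1)},\qquad \Phi_k(u)=\frac ku+\frac{k+1}{2k}u^2\quad(k=1,2,\dots).$$

Let $\Phi$ be the largest convex function on $[0,\infty)$ that vanishes at $0$ and lies below every $\Phi_k$.

**Theorem 2 (Optimal subset and sample sizes)** *Suppose $Nr^3$ is bounded.*

*(a) The best two-stage ChangeRatio is*

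$$1-(1+o(1))\frac{\Phi(\theta)}{\theta s_0}.$$

*It is attained by a greedy policy with at most two nonzero sample sizes, both of order $s_0$.*

*(b) If $\theta\le2^{1/3}$, this value is $1-(3/2+o(1))/s^\circ$. It is attained by sampling $(1+o(1))s^\circ$ pages from each of $(1+o(1))m^\circ$ sites, where*

$$s^\circ=\Big(\frac{Nf(1)}{2(1-\bar\rho)}\Big)^{1/3},\qquad m^\circ=\frac{R\,s^\circ}{Nf(1)}.$$

*(c) Suppose $\theta^3\to2k(k+1)$ for an integer $k\ge1$. For every two-stage policy with a single nonzero sample size, $1-\text{ChangeRatio}$ exceeds its optimal value by a factor bounded away from $1$.* □

**Proof** See Appendix A.4. ■

The function $\Phi_k$ describes the rule that takes $ks_0/u$ samples and downloads the site if fewer than $k$ are unchanged. In scaled units, this rule uses budget $u$ and wastes $\Phi_k(u)$ downloads. Taking the convex envelope corresponds to using different rules on different sites and skipping some sites altogether.

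Part (b) answers the subset question of [8]. Its condition says exactly that $m^\circ\le M$. In this range the sample size does not depend on the budget.

**Example 2** In Example 1, $s^\circ=10$ and $m^\circ=1{,}000$. One sampled site in eleven has all ten samples changed, and these sites use the remaining 90,000 downloads at expected rate $11/12$. The many-site ChangeRatio is $0.875$.

The rule of thumb $s=\sqrt{Nr}\approx3$ from [8] gives $0.71$ when all sites are sampled. With three samples no choice of subset can exceed $0.8$, because no posterior mean does. □

### 3.3 How many sites are needed?

By Lemma 1(ii), no finite system beats the optima above. The next theorem shows that a moderate number of sites suffices to attain them.

**Theorem 3 (Finitely many sites)** *Suppose also that $r$ is bounded away from $1$, $R/N\to\infty$ and $M/\sqrt{Nr}\to\infty$. Then the optimal ChangeRatios in Theorem 1(b) and Theorem 2(a),(b) hold for the $M$-site problem, and the same greedy policies attain them.* □

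**Proof** See Appendix A.5. ■

### 3.4 Is one round of sampling enough?

We now allow any distribution $F$, including one with atoms or one that depends on $N$ and $r$. We compare the best sample size with the best adaptive policy.

**Theorem 4 (Price of sampling once)** *Let $Q=\min(N,1/r)\to\infty$. The following hold with $o(1)$ terms that depend only on $Q$.*

*(a) For every distribution $F$ on $[0,1]$,*
$$V_{\rm all}\le(1+o(1))\,\ln Q\,\ln\ln Q\cdot V_{\rm gr}.$$

*(b) For every $N$ and $r$, there is a distribution $F$ with $V_{\rm two}>0$ and*
$$V_{\rm all}\ge(1-o(1))\,\ln Q\,\ln\ln Q\cdot V_{\rm two}.$$ □

**Proof** See Appendix A.6. ■

Since $V_{\rm gr}\le V_{\rm two}$, the two bounds match. Site-dependent sample sizes therefore do not improve the worst-case guarantee.

The intuition is as follows. A rare site whose rate is $e^u$ times the background rate needs about $(\ln Q)/u$ changed samples to stand out. A fixed sample size serves essentially one value of $u$. An adaptive policy follows up on the first change it sees and so serves all values at once. Summing $(\ln Q)/u$ over $1\le u\le\ln Q$ gives the factor in the theorem.

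## 4 Related work

The model, the greedy policy and subset sampling are due to Cho and Ntoulas [8]. Later crawling theory, such as [1, 18], schedules individual pages according to their change frequencies and does not address site-level sample sizes.

With a fixed break-even rate, choosing the sample size for one site is Bayesian acceptance sampling. Guthrie and Johns [12] and Hald [13] established the square-root law for continuous priors. Witmer [20] and Cheng, Su and Berry [6] studied related clinical-trial designs. For fixed $r$, Theorem 1 is this law with break-even rate $\rho_t$, and we do not claim that case as new in substance. Here the break-even rate is set by a shared budget and may approach $1$, where the classical law fails.

Sequential versions of the one-site problem were studied by Chernoff and Ray [7] and Lai [15]. Small budgets resemble bandits with very many arms [3, 4] or arms with limited lifetimes [5], where it is known to be useful to ignore most arms. Azevedo et al. [2] study when an experimental budget should be concentrated on a subset of the candidates. The relaxation in Lemma 1 is the standard one of Whittle [19] and Guha and Munagala [11].

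Theorem 4 determines an adaptivity gap in the sense of Dean, Goemans and Vondrák [9]. The closest results we know concern the search for a rare biased coin among coins of two types. There, fixed sample sizes cost a logarithmic factor more than sequential tests [14, 16]. Each layer of our lower-bound construction uses that mechanism. Stacking the layers gives a larger gap, and our upper bound matches it for every distribution. Work on batched bandits [10, 17] bounds additive regret for arms that are never exhausted, which does not give such a ratio.

## 5 Conclusion and future work

For continuous positive densities and $N(1-r)\to\infty$, we determined the asymptotically best way to sample once, including how many sites to sample. For arbitrary distributions, we determined the worst-case cost of sampling only once. Our results assume equal site sizes and a known distribution. Some questions remain.

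- How does Theorem 2 change when the density vanishes or is unbounded near $1$?
- How quickly does the factor in Theorem 4 fall when a second or third round of sampling is allowed?

## A Proofs

We write $P_\rho$ for probability given the rate $\rho$. The letters $c,C$ denote positive constants, which in A.2–A.5 may depend on $f$ and on the bounds assumed in the theorem. The notation $x\asymp y$ means $cy\le x\le Cy$.

### A.1 Proof of Lemma 1

There are finitely many deterministic $s$-plans, so (i) is linear programming duality. The expression being minimized is nondecreasing for $q\ge1$, because $\min\mathcal S\le\beta$.

For (ii), let $n_i$ be the number of downloads from site $i$. Conditional on all other sites and on the policy's random choices, $n_i$ is a stopping time for site $i$. By Wald's identity, the site contributes $E[n_i\rho_i]$ expected changes. Choosing $i$ uniformly gives a plan of cost at most $\beta$. For a two-stage policy, $n_i\in[s_i,N]$ is determined by the samples, so $E[n_i(\rho_i-q)]\le H_{s_i}(q)$. Summing over $i$ proves the claim.

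For (iii), run an optimal plan independently on each site, stopping if the budget runs out. The expected loss is at most $E(\sum_i\tau_i-R)^+\le N\sqrt M=o(M)$. In the two-stage case, assign the sample sizes in the optimal proportions, rounding toward smaller sizes. Given the samples, greedy maximizes the expected yield, so it does at least as well. ■

### A.2 The cost of ranking errors

Put $\delta_s(q)=E(\rho-q)^+-E(\mu_s-q)^+$. It is nonincreasing in $s$, since $\mu_s$ is a martingale. Write $\delta_s^U$ for the same quantity under the uniform density.

**Lemma 2** *Let $\psi=\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part of $z=(s+2)(1-q)$. Then*

$$\delta_s^U(q)=\frac{q(1-q)-\psi/(s+2)}{2(s+1)}.$$

*If $f$ is continuous and positive, then $\delta_s\le C\delta_s^U$. Moreover, uniformly in $q\in[0,1]$ as $s\to\infty$,*

$$\delta_s(q)=(f(q)+o(1))\,\delta_s^U(q)+O(e^{-2\sqrt s}).$$

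*In particular, $\delta_s(q)\sim f(q)q(1-q)/(2s)$ when $sq(1-q)\to\infty$.* □

**Proof** Under the uniform density, $S_s$ is uniform on $\{0,\dots,s\}$ and $\mu_s=(S_s+1)/(s+2)$. Hence

$$E^U(\mu_s-q)^+=\frac1{s+1}\sum_{j\ge1}\Big(1-q-\frac j{s+2}\Big)^+=\frac{z^2-z+\psi}{2(s+1)(s+2)}. \tag{2}$$

Subtracting this from $(1-q)^2/2$ gives the first formula.

In general, $\delta_s(q)=\sum_m\min(A_m,B_m)$, where

$$A_m=\int(\rho-q)^+P_\rho(S_s=m)f(\rho)\,d\rho,\qquad B_m=\int(q-\rho)^+P_\rho(S_s=m)f(\rho)\,d\rho.$$

This gives $\delta_s\le(\max f)\,\delta_s^U$.

Let $h=s^{-1/4}$ and $e_m=\int_{|\rho-m/s|>h}P_\rho(S_s=m)\,d\rho$. Hoeffding's inequality gives $\sum_me_m\le2e^{-2\sqrt s}$. Let $\omega$ be the modulus of continuity of $f$ at distance $2h$.

If $|m/s-q|\le h$, then $|A_m-f(q)A_m^U|\le\omega A_m^U+Ce_m$, and the same holds for $B_m$. If $|m/s-q|>h$, then both $\min(A_m,B_m)$ and $\min(A_m^U,B_m^U)$ are at most $Ce_m$. Summing over $m$ gives $|\delta_s-f(q)\delta_s^U|\le\omega\delta_s^U+Ce^{-2\sqrt s}$. ■

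### A.3 Proof of Theorem 1

Define

$$L_s(q)=s\,a(q)+(N-s)\delta_s(q),\qquad W(q)=rq+E(\rho-q)^+-r\bar\rho_r.$$

Then

$$q\beta+H_s(q)=\beta\bar\rho_r+NW(q)-L_s(q). \tag{3}$$

Since $W(\rho_t)=W'(\rho_t)=0$ and $W''=f$, we have $W(q)\ge c(q-\rho_t)^2$.

Put $v=\rho_t(1-\rho_t)$. Because $f$ is bounded above and below,

$$v\asymp r(1-r),\qquad a(\rho_t)\asymp\rho_t^2\asymp(1-r)^2,\qquad s^*\asymp\sqrt{Nr/(1-r)}.$$

The hypothesis thus gives $s^*v\to\infty$ and $s^*=o(\beta)$. Also $\beta D=2a(\rho_t)s^*=Nf(\rho_t)v/s^*$. For $s\asymp s^*$, Lemma 2 gives

$$L_s(\rho_t)=(1+o(1))\frac{\beta D}2\Big(\frac s{s^*}+\frac{s^*}s\Big). \tag{4}$$

*Part (a).* By Lemma 1(i) and (3),

$$\beta\bar\rho_r-V_{\{s\}}=\max_q\{L_s(q)-NW(q)\}.$$

Taking $q=\rho_t$ shows that this is at least (4).

For the other direction, write $|q-\rho_t|=yv$. Since $a'(q)=F(q)\le Cq$, we have $a(q)=a(\rho_t)(1+O(y+y^2))$. Also $q(1-q)=v(1+O(y))$. Choose $y_N\to0$ with $y_N^2s^*v\to\infty$.

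- If $y\le y_N$, Lemma 2 gives $L_s(q)=(1+o(1))L_s(\rho_t)$ uniformly.
- If $y>y_N$, then $L_s(q)\le C\beta D(1+y)^2$, while $NW(q)\ge c\,\beta D\,s^*v\,y^2$. So $L_s(q)-NW(q)<0$ for large $N$.

This proves (a).

*Part (b).* By Lemma 1(ii) and (3), the shortfall per site of any two-stage policy is at least $\frac1M\sum_iL_{s_i}(\rho_t)$.

For $s\ge3s^*$ we have $L_s(\rho_t)\ge s\,a(\rho_t)\ge\frac32\beta D$. For $s\le s^*/3$, monotonicity of $\delta_s$ and Lemma 2 give $L_s(\rho_t)\ge(\frac32-o(1))\beta D$. In between, (4) applies uniformly.

Thus every term is at least $(1-o(1))\beta D$. It is larger by a constant factor whenever $s_i/s^*$ is bounded away from $1$. Together with (a), this proves (b). ■

### A.4 Proof of Theorem 2

Put $b=1-\bar\rho$, so that $\beta=bs_0^2\theta$ and $Nf(1)=bs_0^3$. For a policy with yield $V$ per site, set $U=(\beta-V)/(bs_0)$. Its ChangeRatio is $1-U/(\theta s_0)$. We must show that the least possible $U$ is $(1+o(1))\Phi(\theta)$.

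*The envelope.* The function $\min_k\Phi_k(u)$ is continuous, tends to infinity as $u\to0$, and is at least $u^2/2$. Hence every point of the graph of $\Phi$ is a convex combination of at most two points, each being the origin or a point on the graph of some $\Phi_k$.

Differentiation gives

$$\min_u\frac{\Phi_k(u)}u=\frac34\Big(\frac{4(k+1)^2}{k}\Big)^{1/3}.$$

This is smallest only for $k=1$. The minimizer is then $u_0=2^{1/3}$, and the minimum is $z_0=\frac32\,2^{1/3}$. Therefore $\Phi(\theta)=z_0\theta$ for $\theta\le u_0$, and $\Phi(\theta)>z_0\theta$ for $\theta>u_0$.

Passing to subsequences, we may assume that either $\theta\le u_0$ throughout or $\theta$ converges to a limit at least $u_0$.

*Lower bound.* Fix $z>0$ and put $q=1-z/s_0$. Lemma 1 gives

$$U\ge z\theta-\max_s\frac{H_s(q)}{bs_0}. \tag{5}$$

For large $N$ we have $\bar\rho-q\le-b/2$ and $H_0(q)=0$. Write $s=\sigma s_0$.

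Comparison with the uniform density shows that $1-\mu_s\ge c/(s+2)$. So $H_s(q)\le0$ when $\sigma$ is below a small constant depending on $z$. Also $H_s(q)\le-sb/2+NE(\rho-q)^+$, which is negative when $\sigma$ is above a large constant.

Between these constants, Lemma 2 and (2) give, uniformly,

$$\frac{H_s(q)}{bs_0}= g(\sigma,z)+o(1),\qquad g(\sigma,z)=-\sigma+\frac1\sigma\sum_{j\ge1}\Big(z-\frac j\sigma\Big)^+ . \tag{6}$$

Summing the first $k$ terms shows that $g(\sigma,z)$ is the largest of $-\sigma$ and the numbers $zu-\Phi_k(u)$ with $u=k/\sigma$, $k\ge1$. Hence $h(z)=\max\{0,\sup_\sigma g(\sigma,z)\}$ is the convex conjugate of $\Phi$.

If $\theta$ has a positive limit, take $z$ to be a subgradient of $\Phi$ at that limit. Then (5) gives $U\ge\Phi(\theta)-o(1)$.

If $\theta\le u_0$, take any $z<z_0$. Then $g(\cdot,z)$ is strictly negative on the compact range above, so $\max_sH_s(q)=0$ for large $N$. Thus $U\ge z\theta$, however fast $\theta$ tends to zero. Letting $z\uparrow z_0$ finishes the lower bound.

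*Upper bound.* Fix $k$ and $u$. Consider the plan that samples $s=\lceil ks_0/u\rceil$ pages and reads the whole site if fewer than $k$ are unchanged. For fixed $j$, the Beta integral and the continuity of $f$ at $1$ give

$$P(s-S_s=j)\sim\frac{f(1)}s,\qquad E[1-\rho;\ s-S_s=j]\sim\frac{f(1)(j+1)}{s^2}.$$

So the plan has cost $(1+o(1))bs_0^2u$. Its expected number of unchanged downloads is $(1+o(1))bs_0\Phi_k(u)$.

Take a mixture of at most two points representing $\Phi$ at the limit of $\theta$. The origin stands for skipping a site. If $\theta\le u_0$, use instead $(k,u)=(1,u_0)$ with weight $\theta/u_0$.

Fix a small $\varepsilon>0$ and replace each $u$ by $(1+\varepsilon)u$. The mixture now costs $(1+\varepsilon+o(1))\beta$. Scale down its weights, skipping the other sites, until it costs exactly $\beta$. Then $\beta-V$ is its expected number of unchanged downloads, so

$$U\le(1+O(\varepsilon)+o(1))\Phi(\theta).$$

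Greedy with the same samples does at least as well. Letting $\varepsilon\to0$ slowly proves (a). Part (b) follows from $s_0/u_0=s^\circ$, $M\theta/u_0=m^\circ$ and $z_0/s_0=3/(2s^\circ)$.

*Part (c).* Now let $\theta$ denote the limit, so $\theta^3=2k(k+1)$ and $\theta>u_0$. At this point, $\min_j\Phi_j$ is attained by $j=k$ and $j=k+1$, and $\Phi_k'(\theta)>\Phi_{k+1}'(\theta)$. The minimum therefore has a concave corner, and

$$\Phi(\theta)<\min_j\Phi_j(\theta). \tag{7}$$

Suppose that policies with sample sizes in $\{0,s\}$ satisfy $U\to\Phi(\theta)$ along a subsequence. We may assume $s/s_0\to\sigma\in[0,\infty]$. Apply (5) with the maximum restricted to $\{0,s\}$. If $\sigma$ were $0$ or $\infty$, this would give $\Phi(\theta)\ge z'\theta$ for every $z'>0$, which is impossible. So $0<\sigma<\infty$, and (6) gives

$$\Phi(\theta)\ge z'\theta-\max\{0,g(\sigma,z')\}\qquad\text{for all }z'>0.$$

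Let $z$ be a subgradient of $\Phi$ at $\theta$, so that $\Phi(\theta)=z\theta-h(z)$. Then $h(z)>0$, since otherwise $z\le z_0$ and $\Phi(\theta)\le z_0\theta$. It follows that $g(\sigma,z)=h(z)$. Thus $\sigma$ maximizes $g(\cdot,z)$, and $z$ is a local maximum of $z'\mapsto z'\theta-g(\sigma,z')$.

The first fact implies that $z\sigma$ is not an integer, because the slope of $g(\cdot,z)$ jumps upward at such points. The second then gives $\theta=j/\sigma$ with $j=\lfloor z\sigma\rfloor$. Hence $\Phi(\theta)=z\theta-g(\sigma,z)=\Phi_j(\theta)$, contradicting (7). ■

### A.5 Proof of Theorem 3

Lemma 1(ii) bounds every $M$-site policy, so only attainment needs proof. Put $\bar s=s^*$ in Theorem 1 and $\bar s=s_0$ in Theorem 2. In both cases the leading correction to the ChangeRatio has order $1/\bar s$. It suffices to lose $o(R/\bar s)$ changes relative to the limit.

In Theorem 2, fix the $\varepsilon$ of A.4 and round the numbers of sampled sites up. There is room to do so, because a fixed positive fraction of the sites is skipped. Rounding costs $O(\bar s)=o(R/\bar s)$ downloads.

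Let $m$ be the number of sampled sites. In Theorem 1, $m=M$ and $\bar s\asymp\sqrt{Nr}$. In Theorem 2, $m\asymp(R/N)\bar s$. Thus $m/\bar s\to\infty$ in both cases. Let $\mu^{(i)}$ be the posterior mean of site $i$, and put

$$\kappa=\frac{R-\sum_is_i}{N}\sim\frac RN,\qquad Y(q)=\sum_{i\text{ sampled}}\Big(1-\frac{s_i}N\Big)\mathbf 1\{\mu^{(i)}>q\},\qquad y(q)=EY(q).$$

The second stage of greedy yields at least $N\,E\int_0^1\min(\kappa,Y(q))\,dq$. Up to the rounding above, the second stage of the many-site design yields at most $N\int_0^1\min(\kappa,y(q))\,dq$.

With $d=|y-\kappa|$, we have

$$\min(\kappa,y)-E\min(\kappa,Y)\le E(|Y-y|-d)^+\le C\sqrt\kappa\,\min(1,\kappa/d^2). \tag{8}$$

For $d\le\sqrt\kappa$, the last step uses $\operatorname{Var}Y\le y$. For $d>\sqrt\kappa$, it uses the bound $E|Y-y|^6/d^5$, together with $E|Y-y|^6\le C(y+y^3)$ for sums of independent $[0,1]$-valued variables.

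Next we show that $y$ decreases steadily. Each value of $S_s$ has probability at least $c/s$. Two consecutive values of $\mu_s$ differ by $\operatorname{Var}(\rho)/(\mu(1-\mu))$, where the variance and the mean $\mu$ are those of a posterior after $s-1$ samples. That posterior has density within constant factors of a Beta density, so the difference is at most $C/s$. The extreme values of $\mu_s$ are likewise within $C/s$ of $0$ and $1$. Consequently

$$y(q)-y(q')\ge cm\,(q'-q-C/\bar s)\qquad(0\le q<q'\le1).$$

The set $\{q:d(q)\le x\}$ therefore has length at most $C(x/m+1/\bar s)$. Integrate (8) over dyadic ranges of $d$. The total loss is at most

$$CN\Big(\frac\kappa m+\frac{\sqrt\kappa}{\bar s}\Big)=o(R/\bar s).\qquad■$$

### A.6 Proof of Theorem 4

Put $\ell=\ln Q$ and $\beta_1=\max(1,\beta)=N/Q$. Fix $0<\varepsilon<1/4$, and assume $Q$ is large in terms of $\varepsilon$. All estimates below are uniform in $N$ and $r$, and in part (a) also in $F$.

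#### Part (a)

Put

$$\lambda=V_{\rm gr}/\beta,\qquad \eta=\lambda\ell,\qquad T(x)=E[\rho;\ \rho\ge x].$$

Downloading random sites shows that $\bar\rho\le\lambda$. We may assume $\lambda>0$.

*Step 1: the value of greedy bounds the tail of $F$.* Let $q$ be the minimizer in Lemma 1(i) for $\{0,s\}$. Since $H_0\ge0$, it satisfies $q\le\lambda$ and $H_s(q)\le\lambda\beta$. As $H_s$ is nonincreasing, $H_s(\lambda)\le\lambda\beta$.

Let $\mathcal A$ be an event determined by the first $s\le N$ pages. Applying this bound to the plan $\tau=N\mathbf 1_{\mathcal A}+s\mathbf 1_{\mathcal A^c}$ gives

$$N\,E[(\rho-\lambda)\mathbf 1_{\mathcal A}]\le\lambda(\beta+s). \tag{9}$$

For $\eta\le x\le1$, choose

$$k=k(x)=\lceil2\varepsilon^{-3}\rceil+\Big\lceil\frac{\ell}{\ln(x/9\lambda)}\Big\rceil,\qquad s=\Big\lceil\frac{(1+\varepsilon)k}{x}\Big\rceil,\qquad\mathcal A=\{S_s\ge k\}.$$

Here $\ln(x/9\lambda)\ge1$ for large $Q$. Suppose first that $s\le N$.

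- For $\rho\ge x$, Chebyshev's inequality gives $P_\rho(\mathcal A)\ge1-\varepsilon$.
- For $\rho\le\lambda$, we have $P_\rho(\mathcal A)\le(es\lambda/k)^k\le(9\lambda/x)^k\le1/Q$.

So the left side of (9) is at least $N(1-\varepsilon)(1-1/\ell)T(x)-\lambda\beta_1$. Hence

$$NT(x)\le(1+O(\varepsilon))\,\lambda\Big(3\beta_1+\frac{k(x)}x\Big). \tag{10}$$

If $s>N$, then (10) follows directly from $NT(x)\le N\lambda\le s\lambda$.

*Step 2: the tail bounds every plan.* Let $\tau$ have cost at most $\beta$. Let $\nu$ be the number of pages it would read if none had changed. This depends only on the plan's random choices.

For $n\le\lceil1/\eta\rceil$, the first $n-1$ pages are all unchanged with probability at least $1-(n-1)\bar\rho\ge1-1/\ell$. Therefore

$$E\min(\nu,1/\eta)\le\beta',\qquad\text{where }\beta'=\frac{\beta}{1-1/\ell}.$$

For $\rho\ge\eta$, the probability that the plan sees any change is at most

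$$E\min(1,\nu\rho)=E\min\{1,\rho\min(\nu,1/\eta)\}\le\min(1,\beta'\rho).$$

After the first change, it finds at most $N\rho$ more in expectation. Sites with $\rho<\eta$ contribute at most $\eta\beta$ in total. Thus

$$\begin{aligned}E[\tau\rho]&\le\eta\beta+E[(1+N\rho)\min(1,\beta'\rho);\ \rho\ge\eta]\\&\le\eta\beta+\beta'\lambda+\beta'\int_0^{1/\beta_1}NT(\max(x,\eta))\,dx.\end{aligned} \tag{11}$$

*Step 3: integration.* The range $x\le1/N$ contributes at most $\lambda$ to the integral. By (10), the range $x\le\min(\eta,1/\beta_1)$ contributes $O_\varepsilon(\lambda\ell)$.

On the remaining range, $u=\ln(x/9\lambda)$ is at least $1$ and varies over an interval of length at most $\ln(N/\beta_1)=\ell$. By (10), this range contributes at most

$$(1+O(\varepsilon))\,\lambda\Big(O_\varepsilon(\ell)+\int_1^{1+\ell}\frac\ell u\,du\Big).$$

Substituting in (11) gives

$$V_{\rm all}\le\lambda\beta\,\big[(1+O(\varepsilon))\,\ell\ln\ell+O_\varepsilon(\ell)\big].$$

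Since $\lambda\beta=V_{\rm gr}$ and $\varepsilon$ is arbitrary, (a) follows.

#### Part (b)

*Step 1: the distribution.* Put

$$n_0=\lceil\beta\rceil,\qquad u_-=\ell^{\varepsilon},\qquad u_+=\ell^{1-\varepsilon},\qquad\lambda=e^{-2u_+}/n_0.$$

Since $\beta_1\le n_0\le2\beta_1$, we have $N\lambda=Q^{1-o(1)}$. For $u\in[u_-,u_+]$, set

$$\rho(u)=\lambda e^u,\qquad k(u)=(1-\varepsilon)\ell/u.$$

Let $F_1$ be the measure that gives the rate $\rho(u)$ the mass

$$(1-3\varepsilon)\frac{\lambda k(u)}{N\rho(u)^2}\,du.$$

Its total mass is at most $\ell/(N\lambda)=o(1)$. Direct integration gives

$$N\int\rho\,dF_1\le\ell e^{-u_-}=o(1),\qquad N\int\rho^2\,dF_1=(1-O(\varepsilon))\,\lambda\,\ell\ln\ell. \tag{12}$$

In particular, $\int\rho\,dF_1\le\lambda Q^{-1+o(1)}$. Let $F$ consist of $F_1$ and an atom at $\rho_0=\varepsilon\lambda$ carrying the remaining mass. Then $\bar\rho=(\varepsilon+o(1))\lambda$.

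*Step 2: two-stage policies yield at most $\lambda\beta$.* By Lemma 1(i), it suffices to show $H_s(\lambda)\le0$ for all $s$. This is clear for $s=0$. For $s\ge1$, let $\mathcal A=\{\mu_s>\lambda\}$.

If $j\le k(u)$, then

$$P_{\rho(u)}(S_s=j)\le(e^u/\varepsilon)^{k(u)}P_{\rho_0}(S_s=j)\le Q^{1-\varepsilon+o(1)}P_{\rho_0}(S_s=j).$$

So the outcomes with $S_s\le k(u)$ at sites from $F_1$ contribute at most $\lambda Q^{-\varepsilon+o(1)}P_{\rho_0}(\mathcal A)$ to $E[(\rho-\lambda)\mathbf 1_{\mathcal A}]$. The atom contributes $-(1-\varepsilon-o(1))\lambda P_{\rho_0}(\mathcal A)$, which outweighs this. Hence

$$N\,E(\mu_s-\lambda)^+\le(1-3\varepsilon)\lambda\int_{u_-}^{u_+}\frac{k(u)}{\rho(u)}\,P_{\rho(u)}(S_s>k(u))\,du.$$

Substitute $y=s\rho(u)/k(u)$. Since $d\ln y/du=1+1/u$, we have $du\le dy/y$. The integral is therefore at most $s\int y^{-2}P(S_s>k)\,dy$, where $S_s$ has mean $ky$.

The range $y\ge1-\varepsilon$ contributes at most $1/(1-\varepsilon)$ to the last integral. For $y<1-\varepsilon$, the Chernoff bound gives

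$$y^{-2}P(S_s>k)\le y^{-2}(ye^{1-y})^k\le e^2\big((1-\varepsilon)e^{\varepsilon}\big)^{k-2}.$$

This tends to zero uniformly, because $k\ge(1-\varepsilon)\ell^\varepsilon$. Thus $NE(\mu_s-\lambda)^+\le(1-2\varepsilon+o(1))\lambda s$, and

$$H_s(\lambda)\le(-\varepsilon+o(1))\lambda s\le0.$$

*Step 3: an adaptive plan.* Put $\gamma=\lambda e^{u_-/2}$ and $Z_n=S_n-\gamma(n-n_0)$. Let $\tau$ be the first $n\ge n_0$ with $Z_n\le0$, or $N$ if there is none. The plan goes beyond $n_0$ pages only if it has seen a change.

At the atom, $Z_\tau\ge-\gamma\mathbf 1\{S_{n_0}>0\}$. Wald's identity gives

$$(\gamma-\rho_0)E_{\rho_0}(\tau-n_0)\le n_0\rho_0(1+\gamma).$$

Since $\rho_0/\gamma\to0$, we get $E_{\rho_0}\tau=(1+o(1))n_0$. At the other rates, $E_\rho\tau\le n_0+Nn_0\rho$. By (12), the total cost is $E\tau=(1+o(1))n_0$.

Now let $\rho=\rho(u)$. Since $n_0\rho\le e^{-u_+}$, the first $n_0$ pages contain a change with probability $(1-o(1))n_0\rho$. In that case $Z_{n_0}\ge1$.

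Put $\xi=\rho/(2\gamma)$, which is at least $e^{u_-/2}/2$. The process $e^{-\xi Z_n}$ is a supermartingale, because

$$e^{\xi\gamma}\big(1-\rho(1-e^{-\xi})\big)\le\exp\big(\rho/2-\rho(1-e^{-\xi})\big)\le1.$$

So, starting from $Z_{n_0}\ge1$, the plan stops early with probability at most $e^{-\xi}=o(1)$. By (12),

$$E[\tau\rho]\ge(1-o(1))\,n_0N\int\rho^2\,dF_1=(1-O(\varepsilon)-o(1))\,n_0\lambda\,\ell\ln\ell.$$

Apply this plan to a fraction $\beta/E\tau\le1$ of the sites. Together with Step 2, this gives

$$V_{\rm all}\ge(1-O(\varepsilon)-o(1))\,\lambda\beta\,\ell\ln\ell\ge(1-O(\varepsilon)-o(1))\,\ell\ln\ell\cdot V_{\rm two}.$$

Also $V_{\rm two}\ge\beta\bar\rho>0$. Letting $\varepsilon\to0$ slowly proves (b). ■
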